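# Trapping a Bouncing Ball on a Flat Frictionless Plate Without Measuring It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies whether a frictionless point mass can be centred on a flat plate without being measured. Under permanent contact, no open-loop plate motion reduces the distance between two balls that start at rest. If the ball may hop, with a known coefficient of restitution strictly between 0 and 1, open-loop centring is possible. For a plate of radius $L$ and every sufficiently small $h$, we construct a smooth, eventually periodic motion of amplitude at most $h$ and acceleration $O(g)$. It draws every slow ball that starts within a prescribed fraction of the radius to one periodic hop at the centre. The hop height is at most $h$ and the time constant is $O(L/\sqrt{gh})$. For bounded tilt and bounded rise, this order is optimal. A variant traps balls near any finite set of prescribed sites. Three tethered quadrotors with unconstrained inputs realize the central trap, without drift, for all sufficiently light balls, provided the tethers keep their lengths during impacts.

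## I. Introduction

Carrying an unsecured object on a tray is a basic task for manipulators and aerial robots. Nair, Banavar and Maithripala [1] consider a flat plate that hangs from three quadrotors and carries a frictionless point mass, called the ball. They stabilize the ball, the attitude and the height, while the horizontal velocity of the plate tends to a constant that need not vanish. Their controller uses the position, velocity and mass of the ball. Feedback on the ball is also used for contact juggling in [2] and for toss juggling in [3].

Several mechanisms are known to work without such feedback. Schaal and Atkeson [4] stabilize the height of a bouncing ball with a paddle that decelerates at impact. The Blind Juggler of Reist and D'Andrea [5] obtains lateral stability from a concave paddle. Ronsse, Lefèvre and Sepulchre [6] stabilize bouncing between the two edges of a vibrating wedge. Vose, Umbanhowar and Lynch [7] generate converging fields on a flat vibrating plate through Coulomb friction. In these works, lateral confinement comes from the shape of the surface or from friction, and the plate of [1] offers neither. We know of no earlier open-loop trap on a single flat frictionless surface, and of no bound relating its settling time to the hop height.

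Here we allow the contact in [1] to break, and determine what this permits. The approach is to make the ball carry out its own feedback law. A strike with a tilted plate records the horizontal position of the ball in the timing of its bounces. A cycle of four strikes preserves this record while converting it into a horizontal force. These operations are assembled into a deadbeat controller, although the plate executes the same motion for every ball. The trap covers any prescribed fraction of the radius. Its settling time is within a constant factor of what any feedback can achieve with the same bound on the slope.

Section II gives the model and the lower bounds (Theorem 1). Section III constructs the plate motions (Theorems 2 and 3) and the quadrotor inputs (Theorem 4). Section IV evaluates the design for one coefficient of restitution.

## II. Problem Formulation

The plate has centre of mass $o_p$, attitude $R_p\in SO(3)$ and normal $n=R_pe_3$. It contains the disc of radius $L$ about $o_p$. The ball is a point $o_b$ with in-plane coordinates $r_b\in\mathbb R^2$ and gap $\gamma$, so that
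$$R_p^T(o_b-o_p)=(r_b,\gamma).$$
A plate motion is *open loop* if $(o_p,R_p)$ is a prescribed function of time. The objective is to find one such motion that brings $r_b$ close to zero from a large set of initial states, while $\gamma\le h$. The reaction of the ball on the plate is taken into account in Section III-D.

### A. Equations of Motion

The ball satisfies
$$\ddot o_b=\lambda n-ge_3,\qquad \gamma\ge0,\quad\lambda\ge0,\quad\gamma\lambda=0,\tag{1}$$
where $\lambda$ is a measure in time. Impacts obey Newton's law $\dot\gamma(t+)=-\rho\dot\gamma(t-)$, with $0<\rho<1$. The ball equation of [1] is the case $\gamma\equiv0$.

### B. Lower Bounds

**Theorem 1.** *Let $0<h\le L/16$.*

*(a) Let two balls obey (1) under the same plate motion, with $n\cdot e_3\ge1/2$. Suppose that they start at rest at distance $L$, that their gaps never exceed $h$, and that neither rises by more than $L$. Then their distance exceeds $L/2$ for all $t<L/(4\sqrt{gh})$.*

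*(b) Suppose that the slope of the plate never exceeds $h/L$. The motion may come from any feedback. A ball that starts at rest and rises by at most $L$ travels less than $L/4$ horizontally up to time $L/(2\sqrt{gh})$.*

*(c) Under any open-loop motion, the distance between two balls that start at rest and keep contact never decreases. The initial data $(r_b,\dot r_b)$ for which a ball keeps contact and $r_b$ stays bounded form a null set in $\mathbb R^4$.*

*Proof.* Let $d$ be the difference of the two positions. Since $d\cdot n=\gamma_1-\gamma_2$, equation (1) gives the identity of measures
$$\frac{d^2}{dt^2}\frac{|d|^2}{2}=|\dot d|^2-\gamma_1\lambda_2-\gamma_2\lambda_1.\tag{2}$$
For a ball that starts at rest and rises by at most $L$, the vertical component of (1) gives
$$\int_0^T(T-t)\,(n\cdot e_3)\,\lambda(dt)\le\tfrac12gT^2+L.\tag{3}$$

In case (a), integrate (2) twice and use (3). This yields $|d(T)|^2\ge L^2-4h(gT^2+2L)$, which exceeds $L^2/4$ in the stated range.

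In case (b), the horizontal part of $n$ has length at most $(h/L)\,n\cdot e_3$. By (3), the horizontal displacement is at most $(h/L)(gT^2/2+L)\le3L/16$.

In case (c), (2) shows that $|d|^2$ is convex, which proves the first assertion. If $|d|^2$ is also bounded, its initial derivative is nonpositive. Any two initial data in the set considered therefore satisfy $\Delta r_b\cdot\Delta\dot r_b\le0$, that is, $|\Delta r_b+\Delta\dot r_b|\le|\Delta r_b-\Delta\dot r_b|$. As in Minty's argument [8], the set is a Lipschitz graph over a subset of a plane, so it is null. $\square$

## III. Control Design

Let $H>0$ be a length, which will be a fixed multiple of $h$, and put $\epsilon=H/L$. Measure time in units of $\sqrt{H/g}$ and write
$$o_b=(Lx,Hz),\qquad x\in\mathbb R^2,\qquad \dot x=\epsilon v.$$
The plate lies in the plane $z=b(t)+s(t)\cdot x$. We take $o_p=(0,0,Hb)$, and let $R_p$ be the shortest rotation taking $e_3$ to the direction of $(-\epsilon s,1)$.

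In flight, $\dot v=0$ and $\ddot z=-1$. Let $\Gamma=z-b-s\cdot x$ be the vertical clearance. An impact changes $(v,\dot z)$ by
$$\Lambda(-\epsilon s,1),\qquad \Lambda=-\frac{1+\rho}{1+\epsilon^2|s|^2}\,\dot\Gamma(t-).\tag{4}$$

### A. Design of a Single Strike

The motion is a sequence of *beats*, each lasting one unit of time and described in its own time variable $|t|\le1/2$. The reference hop is $\bar z(t)=|t|/2-t^2/2$. In a beat with constant *slope* $s\in\mathbb R^2$ and *profile* $\psi$, the plane is
$$z=\chi(t)\left(ut-\frac{t^2}2+\psi(t)+s\cdot x\right),\qquad u=\frac1{1+\rho}-\frac12.$$
The smooth cutoff $0\le\chi\le1$ equals $1$ on $[-t_0,t_0]$ and vanishes outside $(-2t_0,2t_0)$. Consecutive beats thus join smoothly.

We mainly use the profile $0$ and the profile $\psi_*$ of (9) below, which has $\psi_*(0)=\dot\psi_*(0)=0$. Fix $t_0<1/8$ so that $|\dot\psi_*|\le\rho/(2+2\rho)$ on $[-2t_0,2t_0]$.

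A ball enters a beat in the *state* $(x,v,y)$, with $y=(y_1,y_2)$, if its incoming flight is
$$t\mapsto\left(x+\epsilon vt,\ -\frac t2-\frac{t^2}2+y_1+y_2t\right).$$
For $y=0$, $s=0$ and either profile, the reference hop is a solution with $\Lambda=1$. Its clearance is
$$(1-\chi)\bar z+\chi\,(|t|/2-ut-\psi),$$
which is positive for $t\ne0$ and has nonzero one-sided derivatives at $t=0$.

Hence, for $x,v$ in a bounded set and small $y,s,\epsilon$, the beat contains exactly one impact. It is transversal and occurs where $\chi=1$. The same holds after a $C^1$-small change of the profile. By (4), the impact time $t_*$ and the jump $\Lambda$ satisfy
$$\begin{aligned}
\frac{t_*}{1+\rho}+\psi(t_*)&=y_1+y_2t_*-s\cdot(x+\epsilon vt_*),\\
\Lambda&=\frac{1+\rho}{1+\epsilon^2|s|^2}\left(\frac1{1+\rho}+\dot\psi(t_*)-y_2+\epsilon s\cdot v\right).
\end{aligned}\tag{5}$$
With $S(y_1,y_2)=(y_1+y_2,y_2)$, the ball enters the next beat in the state
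$$x^+=x+\epsilon v-\epsilon^2\Lambda(1-t_*)s,\quad v^+=v-\epsilon\Lambda s,\quad y^+=S(y_1-\Lambda t_*,\ y_2+\Lambda-1).\tag{6}$$
For analytic profiles, (5) and (6) define a holomorphic map of complex states, the dot product being extended bilinearly. Our estimates will hold for complex states, so that Cauchy's inequality supplies bounds on derivatives.

If $\psi=0$, the plate is in free fall at the impact and the map is affine. Up to errors $O(\epsilon^2)$,
$$\begin{aligned}
x^+&=x+\epsilon v,\qquad v^+=v+\epsilon\big((1+\rho)y_2-1\big)s,\\
y^+&=S\big(-\rho y+(1+\rho)(s\cdot x,\ \epsilon s\cdot v)\big).
\end{aligned}\tag{7}$$
These formulas are exact when $s=0$.

*Remark 1.* In physical coordinates, a free-fall strike multiplies the difference of two flights by $I-(1+\rho)nn^T$, which is a relaxed Kaczmarz step [9]. Cycling through several slopes imitates the wedge of [6]. But a difference in $v$ enters $y_2$ with a factor $\epsilon$, and returns to $v$ with another factor $\epsilon$. To obtain damping of order $\epsilon$ per beat, we must retain information in $y$ for about $1/\epsilon$ beats.

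### B. Design of the Memory Cycle

**Step 1: Three tilted beats.** Take $\psi=0$ and slopes $\sigma_1w,\sigma_2w,\sigma_3w$, where $w\in\mathbb R^2$ is small and
$$(\sigma_1,\sigma_2,\sigma_3)=(1,\ \rho-1,\ -\rho).$$
These weights satisfy
$$\sum_j\sigma_j=0,\qquad \rho^2\sigma_1-\rho\sigma_2+\sigma_3=0,$$
$$\kappa:=(1+\rho)(\sigma_1-\rho\sigma_2+\rho^2\sigma_3)=(1+\rho)^2(1-\rho^2)>0.$$
By (7), each beat applies $S$ to the vector $(w\cdot x,\epsilon w\cdot v)$, up to $O(\epsilon^2)$. The second identity therefore cancels the influence of $x$ and $v$ on $y$.

The value of $y_2$ entering the $j$th beat is $(-\rho)^{j-1}y_2+O(\epsilon)$. The other two identities then give the change in $v$. With $\nu=\rho^3$, the three beats act as
$$(x,v,y)\mapsto(x+3\epsilon v,\ v+\epsilon\kappa y_2w,\ -\nu S^3y)+O(\epsilon^2).\tag{8}$$

**Step 2: A restoring beat.** The fourth beat has slope zero and profile
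$$\psi_*(t)=-At+AB(1-e^{-t/B}),\qquad A=\frac{1-\rho^4}{(1+\rho)(1+\nu)},\quad B=\frac{4\nu}{(1+\nu)^2A}.\tag{9}$$
Let $G(y)$ be the result of applying this beat to $-\nu S^3y$. The map $G$ is analytic near $0$ and does not depend on $x,v,\epsilon$. The four beats form a *cycle with parameter $w$*, whose map is
$$(x,v,y)\mapsto(x+4\epsilon v,\ v+\epsilon\kappa y_2w,\ G(y))+O(\epsilon^2).\tag{10}$$

**Claim 1.** *The map $G$ has an analytic curve $y_1=P(y_2)$ of fixed points through $0$. The eigenvalues of $DG(0)$ are $1$ and $\rho^8$. Every nonzero linear form $\ell$ with $\ell\,DG(0)=\ell$ satisfies $\ell(1,0)\ne0$ and $\ell(1,1)\ne0$.*

*Proof.* For small $t$, put
$$j=e^{-t/B},\qquad y_2=\frac{j-1}{1+\nu},\qquad y_1=\frac{(1-3\nu)y_2-jt}{1+\nu}.$$
Since $dy_2/dt\ne0$, this curve is a graph over $y_2$. The fourth beat receives $\hat y=-\nu(y_1+3y_2,y_2)$, and
$$\hat y_1+\hat y_2t=\frac{\nu(t-4y_2)}{1+\nu},\qquad \psi_*(t)=-At-\frac{4\nu y_2}{1+\nu},\qquad \dot\psi_*(t)=A(1+\nu)y_2.$$
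Because $1/(1+\rho)-A=\nu/(1+\nu)$, the first equation of (5) holds with $t_*=t$. The second gives $\Lambda=1+(1+\nu)y_2=j$. Consequently
$$(\hat y_1-\Lambda t,\ \hat y_2+\Lambda-1)=(y_1-y_2,\ y_2)=S^{-1}y,$$
and $G(y)=y$.

Linearizing (5) and (6) gives
$$DG(0)=-\nu SKS^3,\qquad K=\begin{bmatrix}-\rho&0\\ k_*&-\rho\end{bmatrix},\qquad k_*=(1+\rho)^2\ddot\psi_*(0)\ne0.$$
The determinant is $\rho^8$, and the curve of fixed points supplies the eigenvalue $1$.

The kernel of $\ell$ is the other eigenline, so it suffices to show that $(1,0)$ and $(1,1)$ are not eigenvectors. The image of $(1,0)$ has second component $-\nu k_*\ne0$. The image of $(1,1)=S(0,1)$ is $-\nu SK(4,1)$, and $K(4,1)$ has first component $-4\rho\ne0$. $\square$

Put $\zeta=y_1-P(y_2)$. Since $G$ fixes the curve $\zeta=0$ pointwise, it has the form
$$(y_2,\zeta)\mapsto(y_2+\alpha(y)\zeta,\ \beta(y)\zeta),$$
with $\alpha,\beta$ analytic and $\beta(0)=\rho^8$. The function $\tilde\ell(y)=y_2+\alpha(0)\zeta/(1-\rho^8)$ then satisfies
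$$\tilde\ell(G(y))-\tilde\ell(y)=O(|y||\zeta|).\tag{11}$$
From now on $\ell=D\tilde\ell(0)$. By (11), this is a form of the kind described in Claim 1.

### C. Design of the Plate Motion

Introduce a second small parameter $\eta$, assume $\epsilon\le\eta^3$, and write
$$v=\eta V,\qquad y=\eta Y,\qquad Z=(x,V,Y),\qquad\phi=\ell(Y).$$
The scalar $\phi$ serves as a register. We realize the following operations, where $a,w\in\mathbb R^2$ and $F$ is a real polynomial.

| Operation | Ideal effect |
|---|---|
| Erase | $Y\leftarrow0$ |
| Read$(a)$ | $\phi\leftarrow\phi+a\cdot x$ |
| Push$(w)$ | $x\leftarrow x+V+\tfrac12\phi w,\quad V\leftarrow V+\phi w$ |
| Load$(a,F)$, with $a$ a unit vector | $\phi\leftarrow F(a\cdot x)$ |

Those of $x,V,\phi$ that a row does not change keep their values. The *ideal path* of a Push is $x+\tau V+\frac12\tau^2\phi w$ for $0\le\tau\le1$. During the other operations it is the constant $x$.

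**Claim 2.** *Fix $M$ and the data of an operation. For small $\eta$ and all $\epsilon\le\eta^3$, there is a sequence of beats with the following properties on the complex ball $|Z|\le M$.*

*The intermediate states are bounded holomorphic functions of $Z$. The output, and for real $Z$ the horizontal path, agree with the ideal ones up to an error*
$$\mathcal E=O(\eta|Z|+\epsilon/\eta^2)=O(\eta).$$
*The output $Y$ is $O(|Z|)+\mathcal E$. For Load, we assume that the input has $Y=O(\eta)$, and assert only errors $O(\eta)$ and a bounded output. All constants are independent of $\eta$ and $\epsilon$.*

*Proof.* **Erase.** Use $N=O(\log(1/\eta))$ beats with $s=0$ and $\psi=0$, where $\|(\rho S)^N\|\le\eta$. All powers of $\rho S$ are uniformly bounded. The velocity $V$ is unchanged, and $x$ changes by $N\epsilon\eta V$.

**Read.** Use three beats with $\psi=0$ and slopes $0,0,s$, followed by the restoring beat, where
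$$s=-\frac{\nu\eta}{(1+\rho)\ell(1,0)}\,a.$$
By (7), and since $S(1,0)=(1,0)$, the output is
$$y^+=G\left(y+\frac{\eta\,a\cdot x}{\ell(1,0)}(1,0)\right)+O(\epsilon).$$
Expand $G$ at $0$ and use $\ell\,DG(0)=\ell$. This gives $\phi^+=\phi+a\cdot x+\mathcal E$. Both $x$ and $V$ change by $O(\epsilon)$.

**Push.** Use $\lfloor1/(4\epsilon\eta)\rfloor$ cycles with parameter $4\eta w/\kappa$. Superscripts count cycles. Fix $\vartheta\in(\rho^8,1)$.

Suppose that, so far, $x$ and $V$ have stayed within distance $1$ of their ideal values and $y$ has stayed in a fixed small neighbourhood of $0$, on which $|\beta|\le\vartheta$. Then (10) and (11) give
$$|\zeta^{(j)}|\le\vartheta^j|\zeta^{(0)}|+O(\epsilon^2),$$
$$\tilde\ell(y^{(j)})-\tilde\ell(y^{(0)})=O\Big(|y^{(0)}|\max_{i<j}|y^{(i)}|+\epsilon/\eta\Big).$$
The pair $(\tilde\ell,\zeta)$ is a system of coordinates near $0$, and $y^{(0)}=O(\eta)$. The maximum can therefore be absorbed, which gives $|y^{(j)}|=O(|y^{(0)}|+\epsilon/\eta)$. Dividing by $\eta$, we obtain
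$$\ell(Y^{(j)})=\phi+\mathcal E,\qquad Y_2^{(j)}=\phi+\mathcal E+O(\vartheta^j|Z|).$$
The horizontal part of (10) reads
$$\begin{aligned}
x^{(j+1)}&=x^{(j)}+4\epsilon\eta V^{(j)}+O(\epsilon^2),\\
V^{(j+1)}&=V^{(j)}+4\epsilon\eta Y_2^{(j)}w+O(\epsilon^2/\eta).
\end{aligned}$$
Summing, with $\tau=4\epsilon\eta j$, yields
$$V^{(j)}=V+\tau\phi w+\mathcal E,\qquad x^{(j)}=x+\tau V+\tfrac12\tau^2\phi w+\mathcal E.$$
For small $\eta$ these estimates preserve the supposition, so they hold throughout by induction. Within one cycle, $x$ changes by $O(\epsilon)$.

**Load.** Use one beat with slope $-\eta a/(1+\rho)$ and profile $\eta^2\Psi(t/\eta)$. Here $\Psi$ is smooth, compactly supported, and equal to a polynomial $\Psi_0$ on $[-M-1,M+1]$. This profile is $C^1$-small and has a bounded second derivative. For complex states we use $\Psi_0$ in (5).

After the substitution $t_*=\eta\tau$, the implicit function theorem applies uniformly in $\eta$ and gives $\tau=a\cdot x+O(\eta)$. By (5) and (6),
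$$\phi^+=-\ell(1,0)\,a\cdot x+(1+\rho)\,\ell(1,1)\,\Psi_0'(a\cdot x)+O(\eta).$$
Since $\ell(1,1)\ne0$, we can choose $\Psi_0$ so that the main term is $F(a\cdot x)$. Again $x$ and $V$ change by $O(\epsilon)$. $\square$

#### Procedure to obtain the motion

1. For a unit vector $a$, define Stop$(a)$ as the sequence
$$\text{Erase},\ \text{Read}(-a),\ \text{Push}(0),\ \text{Read}(a),\ \text{Push}(-a).$$
Ideally, the two readings leave $\phi=a\cdot V$, and the last Push removes this component of $V$.

2. Define Move$(a)$ as the sequence
$$\text{Erase},\ \text{Read}(a),\ \text{Push}(-a),\ \text{Push}(a).$$
Ideally, if $V=0$, it brings $a\cdot x$ monotonically to zero and ends with $V=0$.

3. One period consists of Stop$(e_1)$, Stop$(e_2)$, Move$(e_1)$, Move$(e_2)$ and Erase.

4. To start the motion, modify the first beat for $t\le-1/4$, keeping the plate level. Let $\chi_1$ be a smooth nondecreasing step from $0$ to $1$ across $[-0.6,-0.4]$, with integral $0.1$ over that interval. Define $z_0$ on $[-1,0]$ by $\ddot z_0=-\chi_1$ and $z_0=\bar z$ on $[-0.4,0]$. Then $\dot z_0(-1)=0$. Put $b=\chi_2z_0$ on $[-1,-1/4]$. The smooth function $\chi_2$ equals $1$ for $t\le-0.4$, lies in $[0,1)$ afterwards, and vanishes for $t\ge-0.3$.

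**Theorem 2.** *Fix $0<\rho<1$ and $1/2\le\theta<1$. There are $c,C>0$, depending only on $\rho$ and $\theta$, such that for $0<h\le cL$ some smooth open-loop plate motion has the following properties.*

*(i) The plate starts level and at rest. After a start-up shorter than $\sqrt{h/g}$, the motion is periodic with period at most $CL/\sqrt{gh}$. The slope is at most $h/L$. Each point of the disc of radius $L$ stays within $h$ of its initial position and has acceleration at most $Cg$.*

*(ii) Every ball that starts on the plate with $|r_b|\le\theta L$ and $|\dot r_b|\le c\sqrt{gh}$ has a unique motion. It satisfies $|r_b|<L$ and $\gamma\le h$ for all time.*

*(iii) After the start-up there is a periodic ball motion $o_b^*$, with $|o_b^*-o_p|\le h$, such that every ball in (ii) satisfies*
$$|o_b(t)-o_b^*(t)|\le CL\exp\left(-c\,\frac{\sqrt{gh}}{L}\,t\right).$$

*Proof.* Use the norm $\|Z\|=\max(|x|+4|V|,\,|Y|)$ on $\mathbb C^6$, and let $\Phi$ be the map of one period. The ideal period map is zero, and it consists of a fixed number of linear operations. Claim 2 therefore gives
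$$\|\Phi(Z)\|\le C_1(\eta\|Z\|+\epsilon/\eta^2)\qquad(\|Z\|<2).\tag{12}$$
For real $Z$, the ideal speed does not increase during the four Pushes of the two Stops, and $|x|$ does not increase during the Moves. Thus, throughout the period,
$$|x(t)|\le\|Z\|+C_1(\eta\|Z\|+\epsilon/\eta^2).\tag{13}$$

Fix $\eta$ so that the right side of (12) is at most $(1-\theta)/4$ for all $\epsilon\le\eta^3$. In particular it is at most $1/4$. Cauchy's inequality gives $\|D\Phi\|\le1/4$ on $\|Z\|\le1$. Hence $\Phi$ is a contraction of the real ball
$$\mathcal B=\{\|Z\|\le(1+\theta)/2\}$$
into its interior.

By (12), the fixed point satisfies $\|Z^*\|=O(\epsilon)$, where constants may now depend on $\eta$. By (13), its orbit has $x=O(\epsilon)$, so it stays within $O(H)$ of $o_p$. Also by (13), every orbit from $\mathcal B$ has $|x|\le(3+\theta)/4$. For small $\epsilon$, all of its impacts therefore take place on the plate, and $|r_b|<L$.

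Next consider the start-up. Until $t=-0.4$, the nonnegative quantity $\dot\Gamma^2/2+(1-\chi_1)\Gamma$ cannot increase, and it is initially zero. The ball therefore follows $z_0$. Afterwards it lies on or above its free-flight parabola, which is strictly above the plate until the first strike. So it flies freely and enters the first beat with $y=0$.

If initially $|x|\le\theta$ and $|V|\le(1-\theta)/10$, the state entering that beat belongs to $\mathcal B$. The physical horizontal speed is $\eta\sqrt{gH}\,|V|$. All later impacts are isolated and transversal, so the motion is unique.

After $k$ periods the distance from $Z^*$ is at most $2\cdot4^{-k}$. The intermediate states, impact times and jumps are bounded holomorphic functions of the state at the start of a period. By Cauchy's inequality they are Lipschitz on $\mathcal B$, uniformly in $\epsilon$. Within a beat, the position is the incoming flight plus $\Lambda\max(t-t_*,0)(-\epsilon^2s,1)$. It follows that $|o_b-o_b^*|=O(L4^{-k})$ throughout the next period.

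A period contains $O(1/\epsilon)$ beats, so it lasts $O(L/\sqrt{gH})$. The functions $b,s$ and their first two derivatives are bounded independently of $\epsilon$. Displacements and gaps are therefore $O(H)$, slopes are $O(H/L)$, and accelerations are $O(g)$. Taking $H$ to be a sufficiently small fixed multiple of $h$ completes the proof. $\square$

*Remark 2.* The order of the rate is optimal. Suppose that two balls as in Theorem 1(a) both stay within $KLe^{-\omega t}$ of a common motion, where $K\geq1$. Then $\omega\le4\log(4K)\sqrt{gh}/L$. Theorem 1(b) shows that, with the same bound on the slope, measuring the ball can shorten the centring time by at most a constant factor.

The operation Load makes the emulated feedback nonlinear, so one plate can carry several traps.

**Theorem 3.** *Fix $0<\rho<1$, distinct points $\xi_1,\dots,\xi_N$ in the open unit disc, and $\delta>0$. There are $c,C>0$, depending on these data, such that for $0<h\le cL$ some smooth open-loop motion satisfies Theorem 2(i) and the following.*

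*Every ball that starts on the plate with $|r_b-L\xi_j|\le cL$ and $|\dot r_b|\le c\sqrt{gh}$ keeps $|r_b-L\xi_j|\le\delta L$ and $\gamma\le h$. It converges, with the exponential estimate of Theorem 2(iii), to a periodic motion that depends only on $j$.*

*Proof.* Decrease $\delta$ so that the discs of radius $\delta$ about the $\xi_j$ are disjoint and lie in the open unit disc. Choose an orthonormal basis $a_1,a_2$ for which the numbers $a_1\cdot\xi_j$ are distinct. Hermite interpolation gives real polynomials with
$$F_i(a_1\cdot\xi_j)=a_i\cdot\xi_j,\qquad F_i'(a_1\cdot\xi_j)=0\qquad(i=1,2).$$
In the period, replace Move$(e_i)$ by
$$\text{Erase},\ \text{Load}(a_1,-F_i),\ \text{Read}(a_i),\ \text{Push}(-a_i),\ \text{Push}(a_i).$$
Ideally, when $V=0$, this replaces $a_i\cdot x$ by $F_i(a_1\cdot x)$.

The ideal period map is polynomial. It fixes $Z_j=(\xi_j,0,0)$ and has zero derivative there. The ideal path from $Z_j$ is constant. We can thus choose $r>0$ such that, for each $j$, the complex ball $\|Z-Z_j\|<2r$ is mapped within $r/8$ of $Z_j$, with ideal paths within $\delta/2$ of $\xi_j$.

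Fix $\eta$ so that the total errors from Claim 2 are below $\min(r/8,\delta/4)$. By Cauchy's inequality, the true period map is a contraction of each real ball $\|Z-Z_j\|\le r$ into itself, with factor $1/4$. The start-up and the conversion to physical units are as in Theorem 2. $\square$

Balls placed in different traps never meet. So one open-loop motion holds any prescribed number of them apart.

### D. Design of Quadrotor Inputs

We now suspend the plate as in [1]. Quadrotor $i$ has mass $m_i$, inertia $J_i$, attitude $R_i$, thrust $f_i$ and moment $M_i$. A massless tether of length $l_i$ and direction $q_i$ joins its centre of mass $o_i$ to the point $x_i$ of the plate. The three points $x_i$ are not collinear. We call the plate, tethers and quadrotors together the *carrier*.

Let $\mu_i=|\mu_i|q_i$ be the tether forces. While the ball is in flight,
$$\begin{aligned}
&m_p(\ddot o_p+ge_3)=\sum_i\mu_i,\qquad J_p\dot\Omega_p+\Omega_p\times J_p\Omega_p=\sum_ix_i\times R_p^T\mu_i,\\
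&o_i=o_p+R_px_i+l_iq_i,\qquad m_i(\ddot o_i+ge_3)=f_iR_ie_3-\mu_i,\\
&J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i.
\end{aligned}\tag{14}$$
The model of [1] treats the tethers as links of fixed length. We keep this assumption during impacts.

**Theorem 4.** *Fix a motion from Theorem 2, and let the inputs $f_i,M_i$ be unconstrained. There are $m_0>0$, a nominal periodic motion of the carrier, and a smooth time-periodic feedback of the carrier state alone, with the following properties for every ball mass $0<m_b\le m_0$.*

*The period map of the closed loop has an exponentially stable fixed point. On the corresponding solution $|o_b-o_p|\le2h$, and the plate does not drift. This solution attracts every solution that begins a period with the ball state in $\mathcal B$ and the carrier sufficiently close to its nominal state. Along these solutions $|r_b|<L$, and the tensions are positive between impacts.*

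*Proof.* We use the flat parametrization of Sreenath and Kumar [10]. The linear map from $(R_p^T\mu_i)_i$ to the wrench on the plate is onto. Hence $(R_p^T\mu_i)_i$ equals the minimum-norm solution plus an element $k$ of the three-dimensional kernel.

A curve $(o_p,R_p,k)$ determines in turn $\mu_i$, $q_i$, $o_i$ and $f_iR_ie_3$ through (14), as long as $\mu_i$ and $f_iR_ie_3$ do not vanish. Three yaw angles then determine $R_i$ and $M_i$.

Take the periodic plate motion of Theorem 2 and put $k_i=\sigma(x_i-\bar x)$, where $\bar x$ is the centroid of the $x_i$. This element lies in the kernel. As $\sigma\to\infty$, we have $\mu_i/\sigma\to R_p(x_i-\bar x)\neq0$ in $C^2$, while $\ddot o_i$ stays bounded. For large $\sigma$, both $\mu_i$ and $f_iR_ie_3$ are therefore nonzero and close to a fixed direction. With constant yaw angles we obtain a periodic solution $X^*$ of (14), of period $T$, that lies in one coordinate chart.

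For $X_0$ near $X^*(0)$, run (14) from $X_0$ with the nominal inputs. Record $(o_p,R_p,k)$ and the yaw angles. Blend these curves into the nominal ones, using a cutoff that is constant near $0$ and near $T$. The parametrization produces a solution from $X_0$ to $X^*(T)$ that depends smoothly on $X_0$.

Differentiating in $X_0$ shows that the linearization along $X^*$ can be steered from any state to zero, so it is controllable. A controllable linear periodic system admits a periodic linear feedback that places all Floquet multipliers inside the unit circle [11]. The gain can be taken smooth by approximation. Add this feedback to the nominal inputs.

At an impact the ball receives an impulse $m_b\Lambda n$, in physical units. The generalized velocity of the carrier changes by $m_b\Lambda$ times a smooth function of the configuration. Newton's law gives
$$\Lambda=-\frac{(1+\rho)\dot\gamma(t-)}{1+m_bW},$$
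where $W\ge0$ is smooth. Thus the impact map is smooth in $m_b$ at $m_b=0$. The set $\mathcal B$ is compact, and a period contains finitely many transversal impacts. So the full period map is smooth in $(X,Z,m_b)$ near $\{X^*(0)\}\times\mathcal B\times\{0\}$.

For $m_b=0$ this map is triangular. In an adapted norm, and near $X^*(0)$,
$$|\Delta X^+|\le\vartheta_1|\Delta X|,\qquad\|\Delta Z^+\|\le\tfrac12\|\Delta Z\|+C_2|\Delta X|,$$
with $\vartheta_1<1$. It is a contraction for the norm $\max(4C_2|\Delta X|,\|\Delta Z\|)$. It also maps the product of a small closed ball about $X^*(0)$ with $\mathcal B$ into its interior.

Both properties persist for small $m_b>0$, and the fixed point moves by $O(m_b)$. The remaining inequalities hold with a margin at $m_b=0$, so they persist as well. $\square$

*Remark 3.* The design needs the value of $\rho$, and we give no tolerance for errors in it that is uniform in $h$. The cases $\rho=0$ and $\rho=1$ are not covered. In Theorem 4 the quadrotors pull outwards, which lets the plate descend faster than free fall. No bounds on their inputs, or on $1/m_0$, are claimed as $h\to0$.

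## IV. Numerical Example

We report exact values rather than simulations. For $\rho=1/2$, the design constants are
$$u=\tfrac16,\qquad(\sigma_1,\sigma_2,\sigma_3)=(1,-\tfrac12,-\tfrac12),\qquad\kappa=\tfrac{27}{16},\qquad A=\tfrac59,\qquad B=\tfrac{32}{45}.$$
On the reference hop, the plate has acceleration $-g$ at the first three strikes of a cycle and $-\frac{57}{32}g$ at the fourth. The linearized memory map and the register are
$$DG(0)=\frac1{1024}\begin{bmatrix}289&931\\225&739\end{bmatrix},\qquad\ell(y)=\frac{15y_1+49y_2}{68}.$$
The eigenvalues are $1$ and $1/256$. To first order, one cycle preserves the stored value and reduces the other vertical mode by a factor of $256$.

For $L=0.5$ m and $h=1$ mm, Theorem 1(a) shows that, under its hypotheses, no open-loop motion halves a separation of $0.5$ m in less than $1.26$ s. The constants in Theorem 2 have not been optimized.

## References

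[1] S. H. Nair, R. N. Banavar and D. H. S. Maithripala, "Control synthesis for an underactuated cable suspended system using dynamic decoupling," arXiv:1707.00661, 2017.

[2] J. Z. Woodruff and K. M. Lynch, "Robotic contact juggling," arXiv:2102.10421, 2021.

[3] J. Ramadani et al., "Optimal control approach for non-prehensile ball juggling using a 7-DoF manipulator," arXiv:2606.06704, 2026.

[4] S. Schaal and C. G. Atkeson, "Open loop stable control strategies for robot juggling," *Proc. IEEE Int. Conf. Robotics and Automation*, 1993.

[5] P. Reist and R. D'Andrea, "Design and analysis of a blind juggling robot," *IEEE Trans. Robotics*, vol. 28, 2012.

[6] R. Ronsse, P. Lefèvre and R. Sepulchre, "Sensorless stabilization of bounce juggling," *IEEE Trans. Robotics*, vol. 22, pp. 147–159, 2006.

[7] T. H. Vose, P. Umbanhowar and K. M. Lynch, "Friction-induced velocity fields for point parts sliding on a rigid oscillated plate," *Int. J. Robotics Research*, vol. 28, 2009.

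[8] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Math. J.*, vol. 29, 1962.

[9] S. Kaczmarz, "Angenäherte Auflösung von Systemen linearer Gleichungen," *Bull. Int. Acad. Polon. Sci. Lett. A*, vol. 35, 1937.

[10] K. Sreenath and V. Kumar, "Dynamics, control and planning for cooperative manipulation of payloads suspended by cables from multiple quadrotor robots," *Robotics: Science and Systems*, 2013.

[11] P. Brunovský, "Controllability and linear closed-loop controls in linear periodic systems," *J. Differential Equations*, vol. 6, 1969.
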